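\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\ipq}{\mathbf{I}_{p,q}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\UP}{\mathbf{U}_{\mathbf{P}}}
\newcommand{\LP}{\mathbf{\Lambda}_{\mathbf{P}}}
\newcommand{\QX}{\mathbf{Q}_{\mathbf{X}}}
\newcommand{\tQ}{\tilde{\mathbf{Q}}}
\newcommand{\tM}{\tilde{\mathbf{M}}}
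\newcommand{\tV}{\tilde{\mathbf{V}}}
\newcommand{\tL}{\tilde{\mathbf{\Lambda}}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Limit of Model-Based Nonidentifiability:\\ A Proof Without Perturbation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a generalized random dot product graph, the latent positions differ from the spectral embedding of the edge probability matrix by a random indefinite orthogonal matrix. Agterberg, Tang, and Priebe showed that this matrix has a deterministic almost sure limit, up to the choice of eigenvectors. We give a short proof of their theorem, which consists of passing to the limit in two quadratic identities. It uses no perturbation result for eigenvectors, eigenvalues, or matrix square roots, and it covers distinct and repeated eigenvalues at once. Separately, we record a sharp finite-sample bound that involves no eigengap.
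\end{abstract}

\section{Introduction}

Many statistical models for networks assign an unobserved vector to each vertex and let these vectors determine the edge probabilities. The generalized random dot product graph of \citet{rdctp} is one such model, and it contains the stochastic blockmodel along with its degree-corrected and mixed-membership variants. Spectral methods recover its latent positions only up to an indefinite orthogonal matrix $\QX$. This matrix is random and can distort distances, so inference about the latent distribution requires some control over it.

The main result of \citet[Theorem 2]{atp} supplies that control: when the population eigenvalues are distinct, $\QX$ converges almost surely to a deterministic matrix. Their Corollaries 1 and 2 treat repeated eigenvalues and identify the limit. The proof transfers the eigenvectors of the probability matrix to an auxiliary random matrix, derives a three-factor formula for $\QX$, and shows that each factor converges, using the theorem of \citet{dk} for the eigenvectors. An earlier convergence result appears in \citet{solanki}, and a later quantitative one in \citet{atp2}.

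Our aim is to prove the theorem and both corollaries with a single elementary argument. Informally, we write the latent positions in the eigenbasis of the probability matrix. The resulting $d\times d$ matrix of coordinates satisfies two quadratic identities. The first makes it bounded, and the two together identify all of its limit points.

Section \ref{sec:setting} gives the definitions. Section \ref{sec:limit} contains the proof and a comparison with earlier work. Section \ref{sec:app} adds a rate of convergence and is not used in the proof.

\subsection{Notation}

Matrices are bold capitals and fixed vectors are bold lowercase letters. We write $\Id$ for the identity and $\ipq=\mathrm{diag}(\mathbf{I}_p,-\mathbf{I}_q)$, where $p+q=d$. The orthogonal group is $O(d)$, and $O(p,q)$ is the group of matrices $\mathbf{Q}$ with $\mathbf{Q}\ipq\mathbf{Q}\tp=\ipq$. Absolute values and signs of diagonal matrices are taken entrywise. We call a matrix \emph{sorted} if it is diagonal with nonincreasing diagonal entries. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order.

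\section{Setting}\label{sec:setting}

Let $X_1,X_2,\dots$ be independent with common distribution $F_X$ on $\R^d$, and let $\bX$ be the $n\times d$ matrix with rows $X_1\tp,\dots,X_n\tp$. Put
\[
\bP:=\bX\ipq\bX\tp,\qquad \Del_n:=\tfrac1n\bX\tp\bX,\qquad \Del:=\E X_1X_1\tp .
\]

\begin{definition}[\citet{rdctp}]
Suppose $\mathbf{x}\tp\ipq\mathbf{y}\in[0,1]$ for all $\mathbf{x},\mathbf{y}$ in the support of $F_X$. A \emph{generalized random dot product graph} with signature $(p,q)$ is an undirected graph whose edges, given $\bX$, appear independently with probabilities $\bP_{ij}$.
\end{definition}

Our results concern $\bP$ alone. The only assumption we use is that $\Del$ exists and is invertible, which is the hypothesis of \citet{atp} that $\Del\ipq$ has full rank. By the strong law of large numbers, $\Del_n\to\Del$ almost surely. On this event $\bX$ has rank $d$ for all large $n$, and we consider only such $n$.

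\subsection{Model-Based Nonidentifiability}

Since $\ipq\bX\tp$ maps onto $\R^d$, the matrices $\bP$ and $\bX$ have the same column space. Take any eigendecomposition $\bP=\UP\LP\UP\tp$, where $\LP$ is the sorted $d\times d$ matrix of nonzero eigenvalues and $\UP$ has orthonormal columns. Then $\UP\UP\tp\bX=\bX$, so the equation $\UP|\LP|^{1/2}\QX=\bX$, which defines $\QX$, has the unique solution
\[
\QX=|\LP|^{-1/2}\UP\tp\bX .
\]

To write down the limit found by \citet{atp}, fix an eigendecomposition $\Del^{1/2}\ipq\Del^{1/2}=\tV\tL\tV\tp$ with $\tV\in O(d)$ and $\tL$ sorted, and set
\[
\tQ:=|\tL|^{-1/2}\tV\tp\Del^{1/2}.
\]
The matrix $\tL$ is similar to $\Del\ipq$ and congruent to $\ipq$. Congruence preserves the numbers of positive and negative eigenvalues (Sylvester's law of inertia), so $\tQ\ipq\tQ\tp=\mathrm{sign}(\tL)=\ipq$. Thus $\tQ$ is a deterministic element of $O(p,q)$.

\subsection{Subspace Nonidentifiability}

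The freedom in the choice of $\tV$ is described by the compact group
\[
\G:=\{\bW\in O(d):\ \bW\tL=\tL\bW\}.
\]
Every $\bW\in\G$ has $\bW_{ij}=0$ unless $\tL_{ii}=\tL_{jj}$. It therefore commutes with $|\tL|^{-1/2}$ and with $\mathrm{sign}(\tL)=\ipq$, and in particular $\G\subseteq O(d)\cap O(p,q)$. If $\Del\ipq$ has distinct eigenvalues, then $\G$ consists of the diagonal matrices with entries $\pm1$.

Negating a column of $\UP$ negates the corresponding row of $\QX$. Hence convergence of $\QX$ itself presupposes a choice of signs, as it does in \citet{atp}, where eigenvectors are compared up to sign. We say that $\UP$ is \emph{oriented} if each row of $\QX$ has nonnegative Euclidean inner product with the same row of $\tQ$. This can always be arranged by negating columns.

\section{Limiting Results}\label{sec:limit}

Part (i) below is Theorem 2 of \citet{atp}. Part (ii) is their Corollary 1, and the formula for $\tQ$ is their Corollary 2.

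\begin{theorem}\label{thm:main}
Suppose $\Del\ipq$ has full rank.
\begin{enumerate}
\item[(i)] If $\Del\ipq$ has distinct eigenvalues and $\UP$ is oriented, then $\QX\to\tQ$ almost surely.
\item[(ii)] For any multiplicities and any choice of $\UP$, there are $\bW_n\in\G\subseteq O(d)\cap O(p,q)$ such that $\bW_n\QX\to\tQ$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an outcome for which $\Del_n\to\Del$. Put $\bM_n:=n^{-1/2}\UP\tp\bX$ and $\tM:=\tV\tp\Del^{1/2}$. From $\UP\UP\tp\bX=\bX$ and the definitions,
\begin{align}
\bM_n\tp\bM_n&=\Del_n, & \bM_n\ipq\bM_n\tp&=\LP/n, & \QX&=|\LP/n|^{-1/2}\bM_n, \label{eq:sample}\\
\tM\tp\tM&=\Del, & \tM\ipq\tM\tp&=\tL, & \tQ&=|\tL|^{-1/2}\tM. \label{eq:pop}
\end{align}
Since $\|\bM_n\|_F^2=\mathrm{tr}\,\Del_n$ is bounded, every subsequence has a further subsequence along which $\bM_n$ converges. As $\tM$ is invertible, we may write the limit as $\bW\tM$. Pass to this limit in each column of \eqref{eq:sample} and compare with \eqref{eq:pop}.

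The first column gives $\tM\tp\bW\tp\bW\tM=\tM\tp\tM$, so $\bW$ is orthogonal. The second gives $\LP/n\to\bW\tL\bW\tp$. This limit is sorted, being a limit of sorted matrices, and it has the same eigenvalues as $\tL$. It therefore equals $\tL$, which means that $\bW\in\G$. The third column now gives
\begin{equation}\label{eq:limit}
\QX\to|\tL|^{-1/2}\bW\tM=\bW\tQ .
\end{equation}

In case (i), $\bW$ is a diagonal sign matrix, and orientation forces $\bW=\Id$ because no row of $\tQ$ vanishes. So every subsequence of $\QX$ has a further subsequence tending to $\tQ$, which proves (i). For (ii), let $\bW_n$ minimize $\|\bW'\QX-\tQ\|_F$ over $\bW'\in\G$. Taking $\bW'=\bW\tp$ and using \eqref{eq:limit}, we see that every subsequence of these minima has a further subsequence tending to zero, which proves (ii).
\end{proof}

\begin{remark}
The signs in (i) can be fixed without knowing $\tQ$. Choose a vector $\mathbf{z}$ and require that $\UP\tp\bX\mathbf{z}$ have nonnegative entries. Then so does $\bW\tQ\mathbf{z}$, by \eqref{eq:limit}. For all $\mathbf{z}$ outside $d$ hyperplanes, $\tQ\mathbf{z}$ has no zero entry, so this condition determines the sign matrix $\bW$. Again $\QX$ has a deterministic limit in $O(p,q)$.
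\end{remark}

\subsection{Explanation}

The group $O(p,q)$ is unbounded when $p,q\geq1$, and the formula for $\QX$ divides by sample eigenvalues about which nothing is known at the outset. Working with $\bM_n$ avoids both problems. Its norm is determined by $\Del_n$, and the conditions it satisfies are polynomial equations and weak inequalities, which survive a passage to the limit. The convergence of the eigenvalues is then a by-product, and we divide by them only after their limits are known to be nonzero. Multiplicities affect only the size of $\G$, so repeated eigenvalues need no separate analysis.

\subsection{Relation to \citet{atp} and Other Work}

The proof in \citet{atp} first establishes a correspondence between the eigenvectors of $\bP$ and the eigenvectors $\mathbf{V}$ of $(\bX\tp\bX)^{1/2}\ipq(\bX\tp\bX)^{1/2}$, and from it deduces
\[
\QX=|\LP/n|^{-1/2}\,\mathbf{V}\tp\,\Del_n^{1/2}.
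\]
Convergence of the three factors rests, respectively, on continuity of eigenvalues, the Davis--Kahan theorem, and continuity of the matrix square root. Repeated eigenvalues require a second application of Davis--Kahan, to eigenspaces. The analysis of \citet[Lemmas 14 and 16]{solanki} starts from the same auxiliary matrix. The proof of Theorem \ref{thm:main} has none of these steps. Once $\QX$ and $\tQ$ are defined, it needs only the law of large numbers and the Bolzano--Weierstrass theorem.

Proving convergence by identifying all limit points is of course a standard device. For example, \citet[Appendix A]{bernstein} apply it to a simple eigenvector, after using Weyl's inequality for the eigenvalue. The matrix $\bM_n$ also has a counterpart in factor models, the cross-product of the estimated and true factors. Its limit is found in \citet[Proposition 1]{bai} and \citet[Proposition 2]{baing} from an eigenvector equation. The latter argument treats positive, distinct eigenvalues, symmetrizes with a sample square root, and quotes the convergence of the eigenvalues. The simplification here comes from taking limits in both quadratic identities of \eqref{eq:sample} together, which makes such preparation unnecessary.

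\section{Applications}\label{sec:app}

\subsection{Rate of Convergence}

Theorem \ref{thm:main}, like the result it reproves, gives no rate. The two-graph test of \citet{atp2} uses a rate of order $\sqrt{\log n/n}$ after alignment in $O(d)\cap O(p,q)$. The identities \eqref{eq:sample} and \eqref{eq:pop} yield this rate too, with a sharp constant. The singular value estimate behind it is a form of the bound of \citet{sv} on the condition number of a hyperbolic eigenvector matrix, and we include a proof.

\begin{proposition}\label{prop:rate}
Suppose $\varepsilon_n:=\|\Del^{-1/2}\Del_n\Del^{-1/2}-\Id\|<1$. Then there is $\bW\in O(d)\cap O(p,q)$ such that
\[
\|\bW\QX\tQ\inv-\Id\|\le\rho-1,\qquad\text{where }\rho:=\Big(\frac{1+\varepsilon_n}{1-\varepsilon_n}\Big)^{1/4}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:sample} and the law of inertia, $\QX\ipq\QX\tp=\mathrm{sign}(\LP)=\ipq$. Hence $\bR:=\QX\tQ\inv$ lies in $O(p,q)$. With $\bD:=|\LP|/n$, we have $\QX\tp\bD\QX=\Del_n$ and $\tQ\tp|\tL|\tQ=\Del$, so
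\begin{equation}\label{eq:sandwich}
(1-\varepsilon_n)|\tL|\ \preceq\ \bR\tp\bD\bR\ \preceq\ (1+\varepsilon_n)|\tL| .
\end{equation}
Let $\bR=\bW\tp\bH$ be the polar decomposition, the unique factorization with $\bW$ orthogonal and $\bH$ positive definite. Since
\[
\bR=\ipq(\bR\tp)\inv\ipq=(\ipq\bW\tp\ipq)(\ipq\bH\inv\ipq),
\]
uniqueness shows that $\bW$ commutes with $\ipq$, so that $\bW\in O(p,q)$, and that $\bH\ipq=\ipq\bH\inv$.

Let $\bH\bv=s\bv$ with $\bv\neq0$, and put $\bu:=\bW\tp\bv$. Then $\bR\bv=s\bu$ and $\bR\ipq\bv=s\inv\ipq\bu$. As $\ipq\bD\ipq=\bD$,
\[
s^4=\frac{\bv\tp\bR\tp\bD\bR\,\bv}{(\ipq\bv)\tp\bR\tp\bD\bR\,(\ipq\bv)} .
\]
By \eqref{eq:sandwich} and $\ipq|\tL|\ipq=|\tL|$, the numerator and denominator both lie between $(1-\varepsilon_n)\bv\tp|\tL|\bv$ and $(1+\varepsilon_n)\bv\tp|\tL|\bv$. So every eigenvalue $s$ of $\bH$ lies in $[\rho\inv,\rho]$, and $\|\bW\bR-\Id\|=\|\bH-\Id\|\le\rho-1$.
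\end{proof}

In particular, $\|\bW\QX-\tQ\|\le(\varepsilon_n/2+O(\varepsilon_n^2))\|\tQ\|$. If $F_X$ has bounded support, Hoeffding's inequality applied to each entry of $\Del_n$ gives $\varepsilon_n=O(\sqrt{\log n/n})$ with probability $1-O(n^{-2})$. Unlike the matrices $\bW_n$ of Theorem \ref{thm:main}, the matrix $\bW$ here need not belong to $\G$.

\subsection{Example}

Take $p=q=1$ and let $F_X$ put mass $1/2$ on each of the points $(1,\pm1)\tp/\sqrt2$. The graph is then complete bipartite, with parts of random sizes $n_1$ and $n_2$. Here $\Del=\mathbf{I}_2/2$, we may take $\tQ=\mathbf{I}_2$, and $\varepsilon_n=|n_1-n_2|/n$. When $n_1,n_2\geq1$, the nonzero eigenvalues of $\bP$ are $\pm\sqrt{n_1n_2}$. The eigenvectors equal $(2n_1)^{-1/2}$ on the first part and $\pm(2n_2)^{-1/2}$ on the second, which gives
\[
\QX=\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix},\qquad t=\tfrac14\log\frac{n_1}{n_2}.
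\]
Thus $\QX\to\mathbf{I}_2$ almost surely, as Theorem \ref{thm:main} asserts. Moreover $\|\QX\|=e^{|t|}=\rho$, so $\|\bW\QX-\mathbf{I}_2\|\geq\rho-1$ for every orthogonal $\bW$. The bound in Proposition \ref{prop:rate} is therefore attained.

\section{Conclusion}

The limit theorem for model-based nonidentifiability follows from two quadratic identities for the matrix $n^{-1/2}\UP\tp\bX$. The same argument yields the explicit limit and the case of repeated eigenvalues, with subspace nonidentifiability appearing as the set of solutions of the limiting equations. When a rate is wanted, the identities also lead to a sharp bound that does not depend on the spacing of the eigenvalues.

\end{document}
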